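# Robust Inner Minimization by a Single Quantum Walk: A Short Proof of the Quadratic Speed-Up in Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Each Bellman backup in robust reinforcement learning needs the smallest of $N$ expected returns. Lee, Kim and Yoon (2026) state that this value can be estimated to error $\varepsilon$, with failure probability $\delta$, using $\tilde{\mathcal O}(\sqrt N\varepsilon^{-1}\log(1/\delta))$ coherent queries. We give a short, self-contained proof of this bound, with $\mathcal O$ in place of $\tilde{\mathcal O}$. One quantum walk compares the minimum with a threshold, and a classical binary search does the rest. The analysis of the walk consists of two geometric series and a telescoping sum. It uses no amplitude estimation, amplitude amplification, minimum finding or spectral decomposition.

## 1. Introduction

Robust reinforcement learning (RRL) evaluates an action under the least favorable of $N$ candidate environments. The main theorem of Lee, Kim and Yoon (2026, Propositions 4.3 and 4.6), hereafter LKY, says that quantum access speeds up this inner minimization quadratically in both $N$ and the precision. The usual proofs run an estimator inside a quantum search. They must analyze the estimator, the search, and the effect of estimation errors on the search.

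This suggests a question: *can we compare the minimum with a threshold without estimating any candidate?*

A single coin shows why we can. Let its two sides have probabilities $p,q>0$. The sequence $(p/q)^n$ is square-summable when $p<q$, and its reciprocal is square-summable when $p>q$. Because $p^2-q^2=p-q$, the sum of squares is at most $1/|p-q|$ in either case.

Now give each candidate a coin whose bias $p-q$ is its return minus the threshold. One candidate lying $\varepsilon$ below the threshold yields a vector of squared norm at most $1/\varepsilon$. If all candidates lie $\varepsilon$ above it, they together yield a vector of squared norm at most $N/\varepsilon$. A quantum walk distinguishes these cases at a cost proportional to the geometric mean, $\sqrt N/\varepsilon$.

This note contributes the following:

- A threshold test whose correctness is checked directly on two explicit vectors.
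- A proof of LKY's accuracy and query bound for all parameter values, invoking no earlier result and hiding no logarithms.
- A short extension that also returns a near-worst environment, as LKY's routine does.

We treat the theorem as a statement about query complexity. The oracle, outputs and guarantees are those of LKY, while the circuit attaining them is different.

## 2. Related Work

### 2.1. Robust reinforcement learning

The robust Bellman equation under rectangular uncertainty is due to Iyengar (2005) and Nilim & El Ghaoui (2005). LKY's routine, QRIM, solves its inner problem by placing amplitude estimation (Brassard et al., 2002) inside minimum finding (Dürr & Høyer, 1996). Wiebe et al. (2015) used this combination earlier. It needs care, because amplitude estimation returns a superposition of estimates and ordinary minimum finding expects fixed values (see Doriguello, 2026).

### 2.2. Quantum minimum finding with estimated values

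The standard rigorous proof boosts the estimator by a coherent median and then applies generalized minimum finding (van Apeldoorn et al., 2020; Gao et al., 2025). It loses a factor $\log N$. Bae (2026) removes that factor. Jeffery & Witteveen (2026) remove the corresponding factor for estimating a largest eigenphase, and their result applies here once the means are encoded as eigenphases. The bound without logarithms is therefore known. Table 1 compares what the proofs require.

*Table 1.* Ingredients of each proof, including those inside its cited subroutines.

| Proof | Ingredients |
|---|---|
| Standard | Spectrum of the Grover iterate; phase-estimation tail bound; coherent median; amplification with unknown success probability; analysis of generalized minimum finding |
| Bae | Amplitude estimation; recursive amplification; singular value transformation filters; rank analysis and validation |
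| Jeffery & Witteveen | Encoding as eigenphases; a transducer composing phase comparison with amplification; the theorem turning transducers into circuits; classical binary search |
| This note | Two geometric series; a telescoping sum; classical binary search |

### 2.3. Quantum walks

The closest work is that of Jeffery & Witteveen, who also build a threshold test with an unbounded counter and follow it with binary search. The biased walk on a half-line, with its geometric vectors, comes from the *purifier* of Belovs, Jeffery & Yolcu (2024), as simplified by Belovs & Jeffery (2025). Our walk can be viewed as $N$ purifiers joined at one vertex, with an extra starting edge as in Belovs (2013).

Products of two reflections and their analysis by witness vectors come from Szegedy (2004), Reichardt (2011) and Lee et al. (2011). In place of the effective spectral gap lemma of the last paper, we use the telescoping step from the usual proof of the mean ergodic theorem. Binary search with overlapping intervals appears in Lin & Tong (2020) and Wang et al. (2021). The tolerances in Appendix A.4 follow median elimination (Even-Dar et al., 2002).

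What we add is a direct construction on the sampling oracle, in which these ideas need neither eigenphases nor a composition or implementation theorem.

## 3. Preliminaries

### 3.1. Robust MDPs under rectangular uncertainty

Fix a state–action pair $(s,a)$, a value function $V$, a discount $\gamma$, and candidate transition–reward pairs $(P_i,r_i)$ for $i\in[N]$. The inner problem is to estimate

$$Q^{\rm rob}=\min_{i\in[N]}g_i,\qquad g_i=\mathbb E_{s'\sim P_i(\cdot|s,a)}\big[r_i(s,a,s')+\gamma V(s')\big].$$

For a nonempty set $C\subseteq[N]$, write $m_C=\min_{i\in C}g_i$.

### 3.2. Quantum-accessible environment

As in LKY, all one-step returns lie in a known interval $[L,U]$.

**Definition 3.1** (Coherent query). A query is one use of $\mathcal G=\sum_i|i\rangle\langle i|\otimes\mathcal G_i$ or its inverse. Here $\mathcal G_i$ is a unitary such that a designated output qubit of $\mathcal G_i|0\rangle$ equals $1$ with probability $(g_i-L)/(U-L)$. The other qubits may hold anything.

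This is LKY's unit of cost. To build it from their transition, reward and value oracles, prepare $\sum_{s'}\sqrt{P_i(s'|s,a)}\,|s'\rangle$. Then rotate a fresh qubit so that it equals $1$ with probability $(r_i(s,a,s')+\gamma V(s')-L)/(U-L)$.

**The statement to be proved** (LKY, Propositions 4.3 and 4.6). *For $\varepsilon_{\rm cmp},\varepsilon_{\rm est},\delta\in(0,1)$, one can estimate $Q^{\rm rob}$ to error $\varepsilon_{\rm cmp}+\varepsilon_{\rm est}$, with probability at least $1-\delta$, at a query cost of*

$$\tilde{\mathcal O}\big(\sqrt N\,\varepsilon_{\rm cmp}^{-1}\log(1/\delta)\big)+\mathcal O\big(\varepsilon_{\rm est}^{-1}\log(1/\delta)\big).\tag{1}$$

## 4. Methodology

**Assumption 4.1** (Normalization). We take $L=0$ and $U=1$.

This loses no generality. Undoing the rescaling multiplies our query bounds by $U-L$, which LKY treat as a constant.

### 4.1. Main algorithm

Algorithm 1 keeps an interval around $m_C$ and discards a quarter of it in each round. Its only quantum step is $\mathrm{TEST}(C,t,h)$, which is likely to accept when $m_C\le t-h$ and likely to reject when $m_C\ge t+h$.

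> **Algorithm 1** $\mathrm{MIN}(C,\varepsilon,\delta)$
>
> 1. Start with the interval $[0,1]$. Let $J\ge0$ be the least integer with $(3/4)^J\le2\varepsilon$.
> 2. **For** $j=J,J-1,\dots,1$:
>    - Let $t$ be the midpoint of the interval and $h$ a quarter of its length.
>    - Run $\mathrm{TEST}(C,t,h)$ independently $R_j=\lceil7\ln(2^j/\delta)\rceil$ times.
>    - If more than half the runs accept, move the upper endpoint to $t+h$. Otherwise, move the lower endpoint to $t-h$.
> 3. **Return** the midpoint.

### 4.2. Inner minimization: the threshold test

Fix $C$, $t\in(0,1)$ and $h\in(0,1]$. The registers are a counter $n\in\mathbb Z\cup\{\star\}$, an index $i$ and a workspace. Only finitely many counter values will be reached.

**The coin.** Consider a *flag* bit that, with probability $1/2$, copies the output bit of $\mathcal G_i$, and otherwise equals $1$ with probability $1-t$. Let $A$ be the unitary that generates this flag coherently, using one query and three extra qubits. Write

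$$A|i,0\rangle=|i\rangle(x_i+y_i),$$

where $x_i$ is the part with flag $0$ and $y_i$ the part with flag $1$. Both $p_i=\|y_i\|^2=(g_i+1-t)/2$ and $q_i=\|x_i\|^2=1-p_i$ are positive, and

$$p_i^2-q_i^2=p_i-q_i=g_i-t.\tag{2}$$

**The shift.** Let $S$ send the counter state $|n\rangle$ to $-|n+1\rangle$ when $n\in\mathbb Z$ and the flag is $0$, and act as the identity otherwise. For $n\in\mathbb Z$, define

$$\begin{aligned}
a_{i,n}&=A|n,i,0\rangle=|n,i\rangle(x_i+y_i),\\
b_{i,n}&=Sa_{i,n}=|n,i\rangle y_i-|n+1,i\rangle x_i,\\
e&=A|\star,1,0\rangle=Se.
\end{aligned}$$

Each of the families $\{e\}\cup\{a_{i,n}\}$ and $\{e\}\cup\{b_{i,n}\}$ is orthonormal, being a unitary image of basis states. The only nonzero inner products between an $a$ and a $b$ are

$$\langle a_{i,n},b_{i,n}\rangle=p_i,\qquad\langle a_{i,n+1},b_{i,n}\rangle=-q_i.\tag{3}$$

**The walk.** Put $c=\sqrt{3/h}$ and $b_\star=e+c\sum_{i\in C}b_{i,0}$. Let $\Pi_a$ and $\Pi_b$ be the orthogonal projectors onto the closed spans of

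$$\{e\}\cup\{a_{i,n}:i\in C,\ n\ge1\}\quad\text{and}\quad\{b_\star\}\cup\{b_{i,n}:i\in C,\ n\ge1\},$$

respectively. One step of the walk is

$$W=(2\Pi_a-I)(I-2\Pi_b).$$

> **Algorithm 2** $\mathrm{TEST}(C,t,h)$
>
> 1. Set $T=\lceil4\sqrt{|C|}/h\rceil$. Prepare $e$ and a clock in the state $T^{-1/2}\sum_{k=0}^{T-1}|k\rangle$.
> 2. Apply $W^k$ when the clock reads $k$.
> 3. Measure whether the clock is still in its initial state, and **accept** if it is.

**Proposition 4.2** (Threshold test). *Algorithm 2 uses at most $16\sqrt{|C|}/h$ queries. It accepts with probability at least $3/4$ if $m_C\le t-h$, and with probability at most $1/4$ if $m_C\ge t+h$.*

Appendix A.1 gives the proof, which contains all the quantum reasoning in this note.

**Proposition 4.3** (Accuracy). *For $\varepsilon>0$ and $\delta\in(0,1)$, the output of $\mathrm{MIN}(C,\varepsilon,\delta)$ is within $\varepsilon$ of $m_C$ with probability at least $1-\delta$.*

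See Appendix A.2 for the proof.

*Remark* 4.4. Near ties need no separate treatment. The acceptance bound uses a vector built from one low candidate, and that vector is fixed by $W$ whatever the other returns are.

### 4.3. Outer maximization interface

The outer learner receives $\widehat Q^{\rm rob}=\mathrm{MIN}([N],\varepsilon,\delta)$. For episode-wise robustness, LKY also use the index of a near-worst environment. The same routine supplies it within the two-term budget (1).

**Proposition 4.5** (Worst-case index). *Let $\varepsilon_{\rm cmp},\varepsilon_{\rm est}>0$ and $0<\delta\le1/2$. With probability at least $1-\delta$, one can find $\hat\imath$ and $\widehat Q^{\rm rob}$ such that*

$$g_{\hat\imath}\le Q^{\rm rob}+\varepsilon_{\rm cmp},\qquad|\widehat Q^{\rm rob}-g_{\hat\imath}|\le\varepsilon_{\rm est}.$$

*The index costs $\mathcal O(\sqrt N\varepsilon_{\rm cmp}^{-1}\log(1/\delta))$ queries and the estimate costs $\mathcal O(\varepsilon_{\rm est}^{-1}\log(1/\delta))$.*

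This is proved in Appendix A.4. The main result does not depend on it.

### 4.4. Computational complexity

**Proposition 4.6** (Per-call query complexity). *Every run of $\mathrm{MIN}(C,\varepsilon,\delta)$ uses $\mathcal O(\sqrt{|C|}\,\varepsilon^{-1}\log(2/\delta))$ queries. Moreover, for all $\varepsilon>0$ and $\delta\in(0,1)$, one can estimate $Q^{\rm rob}$ to error $\varepsilon$, with probability at least $1-\delta$, at a query cost of*

$$\mathcal O\big(\sqrt N\,\varepsilon^{-1}\log(1/\delta)\big).$$

Appendix A.3 gives the proof. Taking $\varepsilon=\varepsilon_{\rm cmp}+\varepsilon_{\rm est}$ yields LKY's accuracy within the first term of (1) alone, which proves the statement in Section 3.2.

## 5. Limitation

We make no claim about the particular comparator circuit in LKY's Algorithm 2, and we do not revisit their outer-loop bounds or experiments. We count queries and treat oracle-independent gates as exact. Our construction is specific to amplitude-encoded means, whereas the results of Bae and of Jeffery & Witteveen cover more general inputs.

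## 6. Conclusion

The quadratic speed-up for robust inner minimization follows from one walk and a binary search. The identity $p^2-q^2=p-q$ bounds the norms of two explicit vectors, and those norms give the savings in $N$ and in $\varepsilon$ at once.

## A. Proofs

### A.1. Threshold test (Proposition 4.2)

*Proof.* Algorithm 2 accepts with probability $\|Me\|^2$, where $M=\frac1T\sum_{k=0}^{T-1}W^k$.

**Some $i\in C$ has $g_i\le t-h$.** By (2), $q_i^2-p_i^2\ge h$, so we may set

$$v=e+\frac1{cq_i}\sum_{n\ge1}\Big(\frac{p_i}{q_i}\Big)^{n-1}a_{i,n},\qquad\|v\|^2=1+\frac1{c^2(q_i^2-p_i^2)}\le\frac43.$$

By construction, $\Pi_av=v$. By (3), $\langle b_\star,v\rangle=1-1=0$, and for $n\ge1$,

$$cq_i\,\langle b_{i,n},v\rangle=p_i(p_i/q_i)^{n-1}-q_i(p_i/q_i)^n=0.$$

The vectors $b_{i',n}$ with $i'\ne i$ are also orthogonal to $v$. Hence $\Pi_bv=0$ and $Wv=v$. Since $W$ is unitary, $\langle v,Me\rangle=\langle v,e\rangle=1$. Cauchy–Schwarz gives $\|Me\|^2\ge1/\|v\|^2\ge3/4$.

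**Every $i\in C$ has $g_i\ge t+h$.** Now $p_i^2-q_i^2\ge h$ for all $i\in C$, so we may set

$$w=e+c\sum_{i\in C}\sum_{n\ge0}\Big(\frac{q_i}{p_i}\Big)^nb_{i,n},\qquad\|w\|^2=1+c^2\sum_{i\in C}\frac{p_i^2}{p_i^2-q_i^2}\le\frac{4|C|}{h^2}.$$

The term $e$ and the terms with $n=0$ add up to $b_\star$, so $\Pi_bw=w$. We have $\langle e,w\rangle=1$, and by (3), for $i\in C$ and $n\ge1$,

$$c^{-1}\langle a_{i,n},w\rangle=p_i(q_i/p_i)^n-q_i(q_i/p_i)^{n-1}=0.$$

Hence $\Pi_aw=e$ and $Ww=w-2e$. Substituting $e=(w-Ww)/2$ makes the sum $Me$ telescope:

$$\|Me\|=\frac{\|w-W^Tw\|}{2T}\le\frac{\|w\|}T\le\frac12.$$

**Cost.** The projectors $A^\dagger\Pi_aA$ and $(SA)^\dagger\Pi_b(SA)$ do not depend on the oracle. Their ranges are spanned by the states $|n,i,0\rangle$ with $n\ge1$ and $i\in C$, together with $|\star,1,0\rangle$ for the first and $|\star,1,0\rangle+c\sum_{i\in C}|0,i,0\rangle$ for the second.

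Thus $W$ consists of two known reflections, conjugated by $A$ and by $SA$, and costs four queries. To control $W$, it suffices to control the two known reflections. Step 2 uses $T-1$ controlled copies of $W$, the $l$-th acting when $k\ge l$. The query preparing $e$ cancels the first $A^\dagger$, because $A^\dagger S^\dagger e=|\star,1,0\rangle$. The total is therefore at most $4(T-1)\le16\sqrt{|C|}/h$.

Finally, the circuit applies $S^{\pm1}$ fewer than $2T$ times, and its only other change to the counter is to mix $\star$ with $0$. The integer values reached satisfy $|n|<2T$, so storing them modulo $4T$ implements the test exactly. $\square$

### A.2. Accuracy (Proposition 4.3)

*Proof.* Condition on the rounds before round $j$, and suppose the interval still contains $m_C$. Round $j$ can discard $m_C$ only if $|m_C-t|>h$ and at least half of its runs give the wrong answer. By Proposition 4.2, each run is then wrong independently with some probability $f\le1/4$. The chance of discarding $m_C$ is at most

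$$\sum_{k\ge R_j/2}\binom{R_j}{k}f^k(1-f)^{R_j-k}\le2^{R_j}\big(f(1-f)\big)^{R_j/2}\le(3/4)^{R_j/2}\le\delta2^{-j}.$$

These probabilities sum to less than $\delta$. The final interval has length $(3/4)^J\le2\varepsilon$, so its midpoint is within $\varepsilon$ of every point in it. $\square$

### A.3. Per-call query complexity (Proposition 4.6)

*Proof.* If $J=0$, no query is made. Otherwise, minimality of $J$ gives $4h=(3/4)^{J-j}>2\varepsilon(4/3)^{j-1}$ in round $j$. By Proposition 4.2, the total cost is at most

$$\frac{32\sqrt{|C|}}{\varepsilon}\sum_{j\ge1}\Big(\frac34\Big)^{j-1}\big\lceil7\ln(2^j/\delta)\big\rceil=\mathcal O\Big(\frac{\sqrt{|C|}}{\varepsilon}\log\frac2\delta\Big).$$

With $C=[N]$ and Proposition 4.3, this also proves the second claim for $\delta\le1/2$.

For $\delta>1/2$, put $k=\lfloor1/(2(1-\delta))\rfloor\ge1$ and run $\mathrm{MIN}([N],k\varepsilon,1/2)$. Cut the interval of radius $k\varepsilon$ around its output into $k$ equal pieces, and return the midpoint of a uniformly random piece. This succeeds with probability at least $1/(2k)\ge1-\delta$. It costs $\mathcal O(\sqrt N/(k\varepsilon))$ queries, and $1/k\le4(1-\delta)\le4\ln(1/\delta)$. $\square$

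### A.4. Worst-case index (Proposition 4.5)

*Proof.* Start with $C=[N]$. In rounds $j=1,2,\dots$, while $|C|>1$, split $C$ as evenly as possible into two parts. Run MIN on each part with tolerance $\varepsilon_j=(3/4)^j\varepsilon_{\rm cmp}/6$ and failure probability $\delta2^{-j-2}$. Keep the part with the smaller output. When $C=\{\hat\imath\}$, return $\hat\imath$ and $\mathrm{MIN}(\{\hat\imath\},\varepsilon_{\rm est},\delta/2)$.

By Proposition 4.3 and a union bound, all calls are accurate with probability at least $1-\delta$. In that event, round $j$ raises $m_C$ by at most $2\varepsilon_j$, and $\sum_{j\ge1}2\varepsilon_j=\varepsilon_{\rm cmp}$. Both stated inequalities follow.

Round $j$ occurs only if $N>2^{j-1}$, so its parts have size at most $\lceil N/2^j\rceil\le2N/2^j$. By Proposition 4.6, the rounds together cost

$$\mathcal O\Big(\frac{\sqrt N}{\varepsilon_{\rm cmp}}\sum_{j\ge1}\Big(\frac89\Big)^{j/2}\Big(j+\log\frac1\delta\Big)\Big)=\mathcal O\Big(\frac{\sqrt N}{\varepsilon_{\rm cmp}}\log\frac1\delta\Big).$$

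The last call costs $\mathcal O(\varepsilon_{\rm est}^{-1}\log(1/\delta))$. $\square$
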